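# Drift and Lifetime of the Recycled Subspace in Flexible GCRO with Deflated Restarting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the subspace that FGCRO-DR, the flexible recycling method of Carvalho, Gratton, Lago, and Vasseur, passes along a sequence of slowly changing linear systems in exact arithmetic. We fix a real system $Ax=b$, where $A$ has positive definite symmetric part, and start from an invariant subspace associated with small, separated eigenvalues. First we show that the recycled subspace can be driven to any other subspace of the same dimension, provided that neither contains $b$. Spurious harmonic Ritz values then lock it there. For all sufficiently small $\delta\le\varepsilon$, this is achieved by a closed sequence of $O(1/(\varepsilon\delta))$ systems whose matrices, preconditioners, and right-hand sides stay within $\varepsilon$ of $(A,I,b)$ and move by at most $\delta$ at a time. In a symmetric positive definite example, a system solved in one cycle at the outset converges, when it recurs, at a rate arbitrarily close to the worst-case rate of restarted GMRES without deflation. Next we prove that the order $1/(\varepsilon\delta)$ is optimal among runs whose harmonic Ritz subspaces are converged to accuracy $\delta$ after each solve. For symmetric $A$ and $\delta=\varepsilon$ it is optimal without this restriction.

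**Key words.** flexible Krylov subspace methods, subspace recycling, variable preconditioning, harmonic Ritz values, lower bounds

**AMS subject classifications.** 65F10, 65F08, 65F15

## 1. Introduction

Many simulations produce long sequences of linear systems in which each problem differs little from the previous one. Recycling methods exploit this by carrying a subspace of small dimension from one solve to the next; see [15] for a survey. A standard representative is GCRO-DR [12], which recycles harmonic Ritz vectors in the spirit of GMRES with deflated restarting [10]. When the preconditioner varies, flexible methods are needed, such as FGMRES [13] or its deflated version FGMRES-DR [5].

Carvalho, Gratton, Lago, and Vasseur [3] combined these features in FGCRO-DR$(m,k)$, which minimizes over $m$ vectors per cycle and retains $k$ of them. They identify its suitability for slowly changing sequences as its main advantage over FGMRES-DR. An application of recycling with FGCRO-DR can be found in [2]. The method keeps two bases $W$ and $Z$, where $Z$ stands for the image of $W$ under the preconditioner. When the system changes, both bases are multiplied by the same triangular matrix [3, Proposition 3], and the preconditioner is never applied to $W$ again. One would like to complete this construction with a guarantee that a good subspace remains good if the systems change slowly enough, or little enough.

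The closest analyses that we know concern one solve or one perturbation. Parks et al. [12] bound the residual of a cycle in terms of the distance between the recycled subspace and an invariant subspace. They also observe that an invariant subspace need not be the best one to recycle. Perturbations of invariant subspaces and of deflation preconditioners are treated in [8] and [14], respectively. For variable preconditioning of a single system, sharp worst-case results are due to Knyazev and Lashuk [9] for conjugate gradients and to Güttel and Nyman [7] for FGMRES. None of these works determines how the quality of the recycled subspace evolves along a long sequence.

In this paper we show that no such guarantee holds for sequences of unbounded length, and we determine for how long one does hold. We work near a real matrix $A$ with positive definite symmetric part that has an invariant subspace satisfying the separation condition (2.2). There are two contributions.

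First we construct closed sequences of amplitude $\varepsilon$, step $\delta\le\varepsilon$, and length $O(1/(\varepsilon\delta))$ that move the recycled subspace from the invariant subspace to a prescribed one (Theorem 3.4). The only restriction on the two subspaces is that the reference right-hand side lies in neither. In a symmetric positive definite example with condition number $\kappa$, the first and last systems are identical. The first is solved exactly in one cycle without recycled information, whereas the last needs at least
$$\frac{\kappa-1}{2(m-k)^2}\,\log\frac1{tol}$$
cycles to reach the tolerance $tol$. A nonsymmetric version of this example uses the block Gauss–Seidel preconditioner of the current matrix.

Second we prove matching bounds on the speed of the drift, for arbitrary right-hand sides and possibly nonlinear preconditioners within $\varepsilon$ of the identity (Theorem 4.2). The subspace survives for order $1/(\varepsilon\delta)$ systems if the harmonic Ritz subspace is converged to accuracy $\delta$ after each solve. For symmetric $A$ it survives for order $1/\varepsilon^2$ systems in any case.

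The mechanism is that increments of $Z$ are preconditioned increments of $W$. If $W$ moves a distance $\varepsilon$ under one preconditioner and returns under another that differs by $\varepsilon$, then $Z$ fails to return, by an amount of order $\varepsilon^2$. Slowing the motion does not reduce this amount. Such effects are familiar as geometric phases [1], and accumulating them through oscillations is a classical device in control theory [11]. We borrow this idea, but no result from these fields is used.

Section 2 recalls the method and gives a criterion that identifies the retained subspace. Section 3 contains the construction and its consequences. The matching bounds and a periodic repair are the subject of section 4. Section 5 lists some open questions.

## 2. Flexible GCRO-DR with subspace recycling

### 2.1. General setting

**Notation.** All matrices are real, $\|\cdot\|$ is the Euclidean norm, and $e_j$ is the $j$th canonical vector. For $B$ of full column rank we write $\Pi_B=BB^\dagger$ and $\Pi_{B^\perp}=I-\Pi_B$. If $B$ and $B'$ both have $k$ columns, then
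$$\operatorname{gap}(B,B')=\|\Pi_B-\Pi_{B'}\|=\|\Pi_{B^\perp}\Pi_{B'}\|$$
is the sine of the largest angle between their ranges.

**Setting.** Let $1\le k<m<n$ and $0<tol<1$. The systems $A^sx^s=b^s$, where $s$ is an index, are solved one after another in exact arithmetic from a zero initial guess. The matrices are close to a reference matrix $A\in\mathbb R^{n\times n}$ such that
$$\lambda_*:=\lambda_{\min}\big((A+A^T)/2\big)>0. \tag{2.1}$$
For $B\in\mathbb R^{n\times k}$ of full rank we set
$$\gamma(B)=\min\{\|\Pi_{B^\perp}Av\| : B^Tv=0,\ \|v\|=1\}.$$
This is a continuous function of $B$, and $\gamma(B)\ge\lambda_*$. We assume throughout that $X\in\mathbb R^{n\times k}$ satisfies
$$AX=X\Theta_0,\qquad X^TX=I_k,\qquad \|\Theta_0\|<\gamma(X). \tag{2.2}$$
If $A$ is symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$, this means that $\lambda_k<\lambda_{k+1}$ and that $X$ spans the invariant subspace of $\lambda_1,\dots,\lambda_k$.

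The reference preconditioner is the identity. Another nonsingular reference preconditioner $M$ is covered by replacing $A^s$, $\mathcal M_j$, and $Z$ below with $A^sM$, $M^{-1}\mathcal M_j$, and $M^{-1}Z$. The assumptions then refer to $AM$.

### 2.2. Algorithm

The QR factorizations in [3, Algorithms 1 and 2] multiply $W$ and $Z$ on the right by a common nonsingular matrix. This affects neither the iterates nor the harmonic Ritz vectors, which motivates the following terminology.

DEFINITION 2.1 (state). *A state is a pair $(W,Z)$ of $n\times k$ matrices of full rank, with $(W,Z)$ and $(WJ,ZJ)$ identified for every nonsingular $J$. We call $\operatorname{range}(W)$ the recycled subspace.*

In these terms FGCRO-DR with recycling reads as follows.

---

**Algorithm 1.** FGCRO-DR$(m,k)$ for $A^sx=b^s$, entered with the state $(W,Z)$.

1. Set $x=Z(A^sZ)^\dagger b^s$ and $r=b^s-A^sx$. If $r=0$, stop.
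2. Perform $m-k$ flexible Arnoldi steps with $\Pi_{[A^sZ]^\perp}A^s$, starting from $v_1=r/\|r\|$. Let $V=[v_1,\dots,v_{m-k}]$ and $\widehat Z=[\mathcal M_1(v_1),\dots,\mathcal M_{m-k}(v_{m-k})]$.
3. Set $W_m=[W,V]$ and $Z_m=[Z,\widehat Z]$. Update $x\leftarrow x+Z_m(A^sZ_m)^\dagger r$ and $r\leftarrow b^s-A^sx$.
4. Let $P$ span the invariant subspace of $G=(A^sZ_m)^\dagger W_m$ associated with its $k$ eigenvalues of largest modulus. Update $(W,Z)\leftarrow(W_mP,Z_mP)$.
5. If $\|r\|>tol\,\|b^s\|$, return to step 2. Otherwise pass $(W,Z)$ to the next system.

---

Steps 2–4 form a cycle, and the preconditioning operators $\mathcal M_j$ may depend on the cycle and on the system. We add the following comments.

- The harmonic Ritz problem $(A^sZ_m)^T(A^sZ_m-\theta W_m)y=0$ of [3, (3.22)] is equivalent to $Gy=\theta^{-1}y$. Thus step 4 retains the harmonic Ritz values of smallest modulus, as in the experiments of [3]. The problem is formed from $W_m$ itself.
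- In every cycle $V^TV=I$ and $V^TA^sZ=0$. If the Arnoldi process meets a zero vector, the cycle uses the columns obtained so far.
- When no state is available, the first cycle consists of $m$ steps of FGMRES followed by step 4, with $W$ and $Z$ empty.
- We call a cycle *well defined* if $A^sZ_m$ has full rank and the $k$ selected eigenvalues of $G$ are strictly larger in modulus than the others.

Suppose that $A^s$ is close to $A$ and that the preconditioners are close to the identity. Then $f=A^s\mathcal M_1(v_1)$ satisfies $v_1^Tf\ge\lambda_*/2$ and $\|f\|\le2\|A\|$. Hence each cycle multiplies $\|r\|^2$ by at most $1-\lambda_*^2/(16\|A\|^2)$, and
$$\text{every solve ends after at most } q=q(A,tol) \text{ cycles.} \tag{2.3}$$

### 2.3. Identification of the retained subspace

Let $[U,\widehat U]$ have full column rank and let $F=\Pi_{U^\perp}\widehat U$. Solving a least-squares problem for the second block of unknowns first gives
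$$[U,\widehat U]^\dagger=\begin{bmatrix}U^\dagger(I-\widehat UF^\dagger)\\ F^\dagger\end{bmatrix}. \tag{2.4}$$
The next lemma determines the outcome of a cycle from very little information on its Arnoldi vectors.

LEMMA 2.2. *Consider a cycle with nonsingular matrix $A'$, entered with the state $(W,Z)$. Let $W'=WP_1+VP_2$ and $Z'=ZP_1+\widehat ZP_2$, where $P_1$ is nonsingular and $W'$ has full rank. Suppose that, for a nonsingular $\Theta'$,*
$$A'Z'=W'\Theta'\qquad\text{and}\qquad \sigma_{\min}(\Pi_{W'^\perp}A'\widehat Z)>\|\Theta'\|. \tag{2.5}$$
*Then the cycle is well defined, it retains the eigenvalues of $\Theta'$ as harmonic Ritz values, and it ends with the state $(W',Z')$.*

*Proof.* Put $J=\begin{bmatrix}P_1&0\\P_2&I\end{bmatrix}$ and $F=\Pi_{W'^\perp}A'\widehat Z$. Then $W_mJ=[W',V]$ and $A'Z_mJ=[W'\Theta',A'\widehat Z]$. The latter matrix has full rank because $F$ has. By (2.4),
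$$J^{-1}GJ=\begin{bmatrix}\Theta'^{-1}&*\\0&F^\dagger V\end{bmatrix}.$$
Every eigenvalue of $\Theta'^{-1}$ has modulus at least $1/\|\Theta'\|$, which exceeds $\|F^\dagger V\|$. Step 4 therefore selects the first $k$ columns of $J$. ∎

With $P_1=I$ and $P_2=0$, the lemma says that a state satisfying (2.5) is left unchanged, whether or not $Z$ is the image of $W$ under the current preconditioner. The inequality in (2.5) will be checked as follows.

LEMMA 2.3. *Let $B\in\mathbb R^{n\times k}$ and $V$ have orthonormal columns. If $\|A'-A\|$, $\|\widehat Z-V\|$, $\|B^TV\|$, and $\operatorname{gap}(B,B')$ are at most $\eta\le1$, then*
$$\sigma_{\min}(\Pi_{B'^\perp}A'\widehat Z)\ge\gamma(B)-O(\eta),$$
*with a constant depending only on $\|A\|$.*

*Proof.* We have $\Pi_{B'^\perp}A'\widehat Z=\Pi_{B^\perp}A\,\Pi_{B^\perp}V+O(\eta)$ and $\sigma_{\min}(\Pi_{B^\perp}V)\ge1-\eta$. The claim follows from the definition of $\gamma(B)$ and from $\gamma(B)\le\|A\|$. ∎

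## 3. Analysis of FGCRO-DR on closed sequences

In this section $b$ is a fixed unit vector. Each system that we construct uses a single linear preconditioner $M^s$ in all its iterations.

### 3.1. Loops and elementary paths

We measure a triple $\mathcal D^s=(A^s,M^s,b^s)$ by the largest of the norms of its components.

DEFINITION 3.1 (loop). *An $(\varepsilon,\delta)$-loop of length $N$ is a sequence $\mathcal D^0,\dots,\mathcal D^N$ such that*
$$\mathcal D^0=\mathcal D^N=(A,I,b),\qquad \|\mathcal D^s-\mathcal D^0\|\le\varepsilon,\qquad \|\mathcal D^s-\mathcal D^{s-1}\|\le\delta\quad(1\le s\le N).$$

We shall first choose a route for the state and then design systems that force the method to follow it.

DEFINITION 3.2 (elementary path). *An elementary path is a smooth map $t\mapsto(\bar W(t),\bar\Theta(t))$ on $[0,1]$, where $\bar W$ has $k$ orthonormal columns and $\bar\Theta$ is nonsingular, with the following properties:*

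(i) *for some $j$, only the $j$th columns of $\bar W$ and of $\bar Z:=A^{-1}\bar W\bar\Theta$ depend on $t$;*

(ii) *$\|\bar\Theta(t)\|<\gamma(\bar W(t))$ for all $t$;*

(iii) *$b\notin\operatorname{range}(\bar W(t))$ for all $t$.*

### 3.2. Connecting two subspaces

LEMMA 3.3. *Let $\mathcal Y$ be a subspace of dimension $k$ with $b\notin\operatorname{range}(X)\cup\mathcal Y$. Then finitely many elementary paths lead from $(X,\Theta_0)$ to a pair $(Y,\Theta_1)$, where $\operatorname{range}(Y)=\mathcal Y$ and $\Theta_1$ is diagonal with diagonal entries in $(0,\lambda_*)$.*

*Proof.* Choose $\Theta_1=\operatorname{diag}(\vartheta_1,\dots,\vartheta_k)$ with
$$0<\vartheta_1<\dots<\vartheta_k<\min\{\lambda_*,\ \gamma(X)-\|\Theta_0\|\}.$$

We first keep $\bar W=X$ and take $\bar\Theta=\Theta_0(I-D)+\Theta_1D$. Here $D$ is diagonal, and its diagonal entries are raised from $0$ to $1$ one at a time, in their natural order. Properties (i) and (iii) are clear, and (ii) follows from $\|\bar\Theta\|\le\|\Theta_0\|+\vartheta_k$. To see that $\bar\Theta$ is nonsingular, let $\bar\Theta x=0$ and $u=(I-D)x$. Then
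$$u^T\Theta_0u=-x^T(I-D)\Theta_1Dx\le0.$$
Since $\Theta_0=X^TAX$, (2.1) gives $u=0$. Hence $Dx=0$ and $x=0$.

From now on $\bar\Theta=\Theta_1$. Then (ii) holds automatically, and (i) holds if the columns of $\bar W$ move one at a time.

The set of $k$-dimensional subspaces not containing $b$ is path connected. Indeed, the maps $I-\tau bb^T$, $0\le\tau\le1$, deform any such subspace within this set into a subspace of $b^\perp$, and the $k$-dimensional subspaces of $b^\perp$ form a connected manifold. By compactness of a connecting path there are $\zeta>0$ and subspaces $\mathcal Y_0=\operatorname{range}(X),\mathcal Y_1,\dots,\mathcal Y_{i_*}=\mathcal Y$, all at distance at least $\zeta$ from $b$, with consecutive gaps less than $\zeta/\sqrt k$.

Suppose that $\bar W$ spans $\mathcal Y_{i-1}$. For $j=1,\dots,k$ in turn, choose a unit vector $y\in\mathcal Y_i$ orthogonal to the $k-1$ current columns other than $\bar w_j$. Fix its sign so that $y^T\bar w_j\ge0$, and move the $j$th column along
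$$\frac{(1-t)\bar w_j+ty}{\|(1-t)\bar w_j+ty\|},\qquad 0\le t\le1.$$
The columns remain orthonormal. The denominator is at least $\max\{t,1-t\}$, so the distance of the moving column from $\mathcal Y_i$ never exceeds its initial value. Thus every unit vector of $\operatorname{range}(\bar W)$ stays at distance less than $\zeta$ from $\mathcal Y_i$, which proves (iii). After these $k$ moves $\bar W$ spans $\mathcal Y_i$. ∎

### 3.3. Drift of the recycled subspace

We start from the state $(X,X)$, which carries exact spectral information for the reference problem.

THEOREM 3.4. *Assume (2.1) and (2.2), and let $\mathcal Y$ be any subspace of dimension $k$ with $b\notin\operatorname{range}(X)\cup\mathcal Y$. There are $\varepsilon_0,C_0>0$, depending only on $A,X,\mathcal Y,b$, and $m$, with the following property. For all $0<\delta\le\varepsilon\le\varepsilon_0$ there is an $(\varepsilon,\delta)$-loop of length*
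$$N\le\frac{C_0}{\varepsilon\delta},$$
*with $A^s-A$ symmetric and $M^s$ symmetric positive definite, on which Algorithm 1 behaves as follows when it enters system $1$ with the state $(X,X)$.*

(a) *Every cycle is well defined and ends with $\operatorname{range}(W)=\operatorname{range}(A^sZ)$.*

(b) *System $N$ is entered and left with a state such that $\operatorname{range}(W)=\operatorname{range}(AZ)=\mathcal Y$. The retained harmonic Ritz values lie in $(0,\lambda_*)$, hence outside the field of values of $A$.*

(c) *This state is unchanged by any further solves with matrix $A$, for arbitrary right-hand sides and arbitrary preconditioners satisfying $\|\mathcal M_j(v)-v\|\le\varepsilon_0$ on unit vectors.*

The equality in (a) is the assumption under which recycling is formulated in [3, Algorithm 2, line 1]. It says that all retained harmonic Ritz residuals vanish, so monitoring these residuals does not reveal the drift.

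*Proof.* Loops can be concatenated. By Lemma 3.3 it is enough, for (a) and (b), to fix one elementary path and to construct a loop taking $(\bar W(0),\bar Z(0))$ to $(\bar W(1),\bar Z(1))$. This is done in Parts I–III, and Part IV proves (c). Constants in $O(\cdot)$ depend only on $A$, $b$, $m$, and the path. We denote by $j$ the index of the moving column.

*Part I: A family of states and matrices.* Define
$$\beta(t)=\|\Pi_{\bar W^\perp}b\|>0,\qquad y(t)=\frac{\Pi_{\bar W^\perp}b}{\beta(t)},\qquad f(t)=(\bar Z-\bar W)e_j.$$
Let $W(t,\psi)$ be obtained from $\bar W(t)$ by replacing its $j$th column with
$$w(t,\psi)=\cos\psi\;\bar W(t)e_j+\sin\psi\;y(t),$$
and let $Z(t,\psi)=W(t,\psi)+\bar Z(t)-\bar W(t)$. The columns of $W$ are orthonormal. Only the $j$th columns of $W$ and $Z$, namely $w$ and $z=w+f$, depend on $(t,\psi)$.

At $\psi=0$ we have $Z^TW=\bar\Theta^T\bar W^TA^{-T}\bar W$, which is nonsingular by (2.1). The following functions are therefore smooth on $[0,1]\times[0,\psi_0]$ for some $\psi_0>0$:
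$$\Theta=(Z^TW)^{-1}Z^TAZ,\qquad R=W\Theta-AZ,\qquad \mathcal A=A+RZ^\dagger+(RZ^\dagger)^T.$$
Since $Z^TR=0$, we obtain
$$\mathcal AZ=W\Theta,\qquad \Theta(t,0)=\bar\Theta(t),\qquad \mathcal A(t,0)=A. \tag{3.1}$$
We decrease $\psi_0$ so that $\Theta$ and $\mathcal A$ are nonsingular on this rectangle.

*Part IIa: The data of an active system.* Let $a>0$ be small. Consider two points $(t,\psi)$ and $(t',\psi')=(t+\alpha h,\psi+h)$ of $[0,1]\times[0,a]$, where $\alpha\in\{0,a\}$ and $0<|h|\le a$. Primes denote values at the second point. We construct a system that takes the state $(W,Z)$ to $(W',Z')$, and call it *active*.

Its matrix is $A'=\mathcal A(t',\psi')$. By (3.1), $U:=A'Z=W\Theta+O(h)$. Orthonormality of the columns of $W$ and $W'$ gives $W^T(w'-w)=-\frac12\|w'-w\|^2e_j$. Consequently
$$g:=(U^TW)^{-1}U^T(w'-w)=O(h^2).$$
Set
$$u=\frac{w'-w-Wg}{h},\qquad \widehat u=\frac{z'-z-Zg}{h}.$$
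Then $U^Tu=0$ and
$$W'=W(I+ge_j^T)+hue_j^T,\qquad Z'=Z(I+ge_j^T)+h\widehat ue_j^T. \tag{3.2}$$
With $\xi=\partial_\psi w+\alpha\,\partial_tw=y(t)+O(a)$, Taylor's formula yields
$$u=\xi+O(h),\qquad \widehat u-u=\alpha\dot f(t)+O(h). \tag{3.3}$$
In particular $\|u\|\ge1/2$ for small $a$.

We use the symmetric secant correction of Powell (see [4]),
$$S(u,x)=\frac{xu^T+ux^T}{\|u\|^2}-\frac{u^Tx}{\|u\|^4}\,uu^T,$$
which satisfies $S(u,x)u=x$. The preconditioner and right-hand side are
$$M'=I+S(u,\widehat u-u),\qquad b'=\Pi_Ub+\beta(t)u.$$
They are chosen so that
$$M'u=\widehat u,\qquad \Pi_{U^\perp}b'=\beta(t)u. \tag{3.4}$$
From (3.3) we deduce
$$(A',M',b')=\mathcal F(t,\psi,\alpha)+O(h),\qquad \mathcal F:=\big(\mathcal A,\ I+S(\xi,\alpha\dot f),\ \Pi_Wb+\beta\xi\big). \tag{3.5}$$
The map $\mathcal F$ is smooth for small $\psi$ and $\alpha$, and $\mathcal F(t,0,0)=(A,I,b)$ for every $t$. Hence $(A',M',b')=(A,I,b)+O(a)$. In particular $M'$ is positive definite for small $a$.

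*Part IIb: The response of the method.* Enter the active system with the state $(W,Z)$. By (3.4), the first columns of $V$ and $\widehat Z$ in the first cycle are $u/\|u\|$ and $\widehat u/\|u\|$. Thus (3.2) has the form required in Lemma 2.2, with $P_1=I+ge_j^T$ nonsingular. Moreover, $A'Z'=W'\Theta'$ by (3.1).

Both $U$ and $W'$ have gap $O(a)$ from $\bar W(t)$, and $V^TU=0$. Lemma 2.3 gives
$$\sigma_{\min}(\Pi_{W'^\perp}A'\widehat Z)-\|\Theta'\|\ \ge\ \min_{0\le\tau\le1}\big(\gamma(\bar W(\tau))-\|\bar\Theta(\tau)\|\big)-O(a). \tag{3.6}$$
By (ii) this is positive for small $a$. The first cycle is therefore well defined and ends with the state $(W',Z')$.

The same estimate, with $P_1=I$ and $P_2=0$ in Lemma 2.2, shows that a cycle with matrix $\mathcal A(t,\psi)$ and preconditioner $I+O(a)$ leaves the state $(W,Z)(t,\psi)$ unchanged, whatever its starting vector. This applies to the remaining cycles of the active system. It also applies to any subsequent system with the same matrix and a preconditioner $I+O(a)$. We call such a system *idle*.

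*Part III: Assembly of the loop.* Let $\ell$ and $\nu$ be positive integers, and put $a=1/\ell$. We use two kinds of strokes, each made of $\nu$ active systems:

- an outward stroke has $h=a/\nu$ and $\alpha=a$, and leads from $(t,0)$ to $(t+a^2,a)$;
- a return stroke has $h=-a/\nu$ and $\alpha=0$, and leads from $(t+a^2,a)$ to $(t+a^2,0)$.

Thus $\ell^2$ pairs of strokes lead from $(0,0)$ to $(1,0)$. By (3.5), consecutive triples within a stroke differ by $O(a/\nu)$.

Before each stroke we insert $\nu$ idle systems. They keep the current matrix and move the preconditioner and right-hand side, in equal steps along a segment, to those of the first system of the stroke. Each of these steps is $O(a/\nu)$. On entering the stroke only the matrix changes, again by $O(a/\nu)$. After the last stroke the matrix is $\mathcal A(1,0)=A$, and $\nu$ more idle systems restore $(I,b)$.

There is thus a constant $C'$ such that all triples lie within $C'a$ of $(A,I,b)$ and consecutive triples differ by at most $C'a/\nu$. The choice $\ell=\lceil C'/\varepsilon\rceil$ and $\nu=\lceil\varepsilon/\delta\rceil$ gives an $(\varepsilon,\delta)$-loop of length
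$$(4\ell^2+1)\nu=O\big(1/(\varepsilon\delta)\big).$$
All smallness conditions on $a$ hold if $\varepsilon_0$ is small. Statement (a) follows from Part IIb. After all the paths of Lemma 3.3 the state is $(Y,A^{-1}Y\Theta_1)$. Since the last system is idle, (b) follows.

*Part IV: Locking.* The final state satisfies $AZ=Y\Theta_1$ with $\|\Theta_1\|<\lambda_*\le\gamma(Y)$. In a further cycle as in (c) we have $Y^TV=0$ and $\|\widehat Z-V\|\le\sqrt m\,\varepsilon_0$. For small $\varepsilon_0$, Lemmas 2.3 and 2.2 show that the state is unchanged. ∎

#### 3.3.1. A lower bound on the number of cycles

Let $p=m-k$ and $\kappa>1$, and let $T_p$ be the Chebyshev polynomial of degree $p$. Put
$$\omega_\kappa=1\Big/T_p\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Suppose that $A$ is symmetric positive definite with condition number $\kappa$ and that the preconditioner is the identity. A cycle of Algorithm 1 is then a cycle of GMRES$(p)$ for the compression of $A$ to $\operatorname{range}(AZ)^\perp$, whose spectrum lies in $[\lambda_1,\lambda_n]$. It therefore multiplies the residual norm by at most $\omega_\kappa$, whatever the state. This bound ignores deflation altogether. The next result shows that it cannot be improved by assuming small and slow changes.

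COROLLARY 3.5. *Let $1\le k<m$, $\kappa>1$, and $0<\omega<\omega_\kappa$. There are a symmetric positive definite matrix $A$ of order $m+k$ with condition number $\kappa$ and a unit vector $b$ with the following property. For all sufficiently small $0<\delta\le\varepsilon$ there is an $(\varepsilon,\delta)$-loop of length $N=O(1/(\varepsilon\delta))$, with symmetric positive definite matrices and preconditioners, on which FGCRO-DR$(m,k)$, started without a recycled subspace,*

(a) *solves system $0$ exactly in one cycle and finds the exact invariant subspace of the $k$ smallest eigenvalues;*

(b) *has residuals $\|r^{(i)}\|\ge\omega^i$ after $i$ cycles on the identical system $N$, and on every subsequent repetition of it.*

*In particular, $\omega$ can be chosen so that each solve in* (b) *takes at least $\frac{\kappa-1}{2p^2}\log\frac1{tol}$ cycles.*

*Proof.* We adapt the classical worst-case weights at Chebyshev points [6]. Let
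$$\mu_i=\frac{\kappa+1}2-\frac{\kappa-1}2\cos\frac{i\pi}p,\qquad 0\le i\le p,$$
and let $l_i$ be the associated Lagrange polynomials. The sign of $l_i(0)$ is $(-1)^i$. Interpolating $T_p((\kappa+1-2\mu)/(\kappa-1))$ at these points shows that the numbers $\tau_i=\omega_\kappa|l_i(0)|$ sum to one. For $1=\lambda_1<\dots<\lambda_k<\mu_1$ define
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_k,\ \mu_1,\dots,\mu_p,\ \kappa I_k),$$
$$b=\big(\sqrt{\tau_0/k},\dots,\sqrt{\tau_0/k},\ \sqrt{\tau_1},\dots,\sqrt{\tau_p},\ 0,\dots,0\big)^T.$$

The vector $b$ involves exactly $m$ distinct eigenvalues. The first $m$ Arnoldi vectors therefore span the first $m$ coordinates. The initial cycle solves the system exactly and produces the state $(X,X)$ with $X=[e_1,\dots,e_k]$. This proves (a).

Apply Theorem 3.4 with $\mathcal Y$ spanned by the last $k$ coordinates. This subspace is invariant under $A$ and orthogonal to $b$. The solves in (b) thus coincide with GMRES$(p)$ applied to $Ax=b$.

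In the limiting case $\lambda_1=\dots=\lambda_k=1$, every polynomial $\varphi$ of degree at most $p$ with $\varphi(0)=1$ satisfies
$$\omega_\kappa=\omega_\kappa\sum_il_i(0)\varphi(\mu_i)\le\Big(\sum_i\tau_i\varphi(\mu_i)^2\Big)^{1/2}=\|\varphi(A)b\|.$$
The matrix $[Ab,\dots,A^pb]$ has full rank in this limit, so $\|r^{(1)}\|$ is continuous there. We fix $\lambda_2,\dots,\lambda_k$ so close to $1$ that $\|r^{(1)}\|\ge\omega$.

The ratios $\|r^{(i+1)}\|/\|r^{(i)}\|$ are nondecreasing, a special case of a result of Vecharynski and Langou [17]. To check this, write $r^{(i+1)}=\varphi(A)r^{(i)}$ with $\varphi$ as above. The vector $\varphi(A)r^{(i-1)}-r^{(i)}$ lies in the span of $Ar^{(i-1)},\dots,A^pr^{(i-1)}$, which is orthogonal to $r^{(i)}$. By symmetry of $A$,
$$\|r^{(i)}\|^2=(r^{(i-1)})^Tr^{(i+1)}\le\|r^{(i-1)}\|\,\|r^{(i+1)}\|.$$
This proves (b).

Finally, write $(\kappa+1)/(\kappa-1)=\cosh t$. Then
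$$\log(1/\omega_\kappa)=\log\cosh pt<p^2t^2/2<2p^2/(\kappa-1),$$
so $\omega=\exp(-2p^2/(\kappa-1))$ is admissible. ∎

In this example $\bar\Theta$ is diagonal with distinct entries along all the paths of Lemma 3.3. For small $\varepsilon$ the retained harmonic Ritz values are therefore real and simple in every cycle.

#### 3.3.2. About preconditioners computed from the matrix

So far $M^s$ has been chosen separately from $A^s$. The slowdown also occurs when the preconditioner is obtained from the current matrix by a standard rule.

COROLLARY 3.6. *The residual histories of Corollary 3.5 also occur on a closed sequence of nonsymmetric systems of order $2(m+k)$, with amplitude $O(\varepsilon)$ and step $O(\delta)$, where each system is preconditioned by the block Gauss–Seidel preconditioner of its own matrix.*

*Proof.* Take the loop of Corollary 3.5, put $D^s=(M^s)^{-1}$, and define
$$\widetilde A^s=\begin{bmatrix}D^s&D^s-A^s\\I&I\end{bmatrix},\qquad \widetilde M^s=\begin{bmatrix}D^s&0\\I&I\end{bmatrix}^{-1},\qquad \widetilde b^s=\begin{bmatrix}b^s\\0\end{bmatrix}.$$
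The matrix $\widetilde A^s$ is nonsingular because the Schur complement of its $(2,2)$ block is $A^s$. Moreover,
$$\widetilde M^s\begin{bmatrix}v\\0\end{bmatrix}=\begin{bmatrix}M^sv\\-M^sv\end{bmatrix},\qquad \widetilde A^s\begin{bmatrix}z\\-z\end{bmatrix}=\begin{bmatrix}A^sz\\0\end{bmatrix}.$$
By induction, the residuals and the matrices $W_m$ of the new run are those of the old run padded with zeros, while $Z_m$ is replaced by $\begin{bmatrix}Z_m\\-Z_m\end{bmatrix}$. The matrices $G$ and the residual norms are unchanged. ∎

#### 3.3.3. About GCRO-DR

Suppose that the same linear preconditioner $M$ is used for every system and that $Z=MW$ initially. Then $Z=MW$ at all times, and Algorithm 1 is GCRO-DR. The equality $\operatorname{range}(W)=\operatorname{range}(A^sZ)$ then forces $W$ to span an invariant subspace of $A^sM$, and the retained values are true eigenvalues. The behavior in Theorem 3.4 thus depends on carrying both bases across changes of the preconditioner.

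## 4. Lifetime of the recycled subspace

We now bound the speed of the drift. The right-hand sides are arbitrary, and the preconditioners may be nonlinear and may change at every iteration. We assume that
$$\|A^s-A\|\le\varepsilon,\qquad \|\mathcal M_j(v)-v\|\le\varepsilon\quad\text{for }\|v\|=1. \tag{4.1}$$
In particular $\|\widehat Z-V\|\le\sqrt m\,\varepsilon$. Constants in this section depend only on $A$, $X$, $m$, and $tol$.

We attach to a state the three quantities
$$d=\operatorname{gap}(X,W),\qquad \chi=\max_{x\ne0}\frac{\|(Z-W)x\|}{\|Wx\|},\qquad \rho=\operatorname{gap}(A^sZ,W).$$
They measure the error in the recycled subspace, the inconsistency between the two bases, and the harmonic Ritz residual, respectively. We put $\eta=d+\chi+\varepsilon$.

Let $[X,X_\perp]$ be orthogonal and $A_{22}=X_\perp^TAX_\perp$, so that $\sigma_{\min}(A_{22})=\gamma(X)$. A state with $d\le1/2$ has a *normalized* representative with
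$$W=X+X_\perp K,\qquad d\le\|K\|\le2d,\qquad \|Z-W\|\le2\chi.$$

### 4.1. Effect of a cycle

LEMMA 4.1. *There is $\eta_0>0$ such that a cycle entered with a normalized state satisfying $\eta\le\eta_0$ is well defined and ends with*
$$W'=W+VL,\qquad Z'=Z+\widehat ZL,\qquad \|L\|=O(\rho),$$
*where $\rho=O(\eta)$. In addition,*
$$(A^s\widehat Z)^T\,\Pi_{[A^sZ']^\perp}W'=0. \tag{4.2}$$

*Proof.* We have $U:=A^sZ=X\Theta_0+O(\eta)$. Hence $\rho=O(\eta)$ and $X^TV=O(\eta)$. By Lemma 2.3, $F=\Pi_{U^\perp}A^s\widehat Z$ satisfies $\sigma_{\min}(F)\ge\gamma(X)-O(\eta)$, so $A^sZ_m$ has full rank. Formula (2.4) gives the following estimates for the blocks of $G$:
$$G_{21}=F^\dagger\Pi_{U^\perp}W=O(\rho),\qquad G_{11}=\Theta_0^{-1}+O(\eta),$$
$$G_{12}=O(1),\qquad \|G_{22}\|\le1/\gamma(X)+O(\eta).$$

We use the standard Riccati argument [16]. Since $\|\Theta_0\|<\gamma(X)$, the map
$$L\mapsto(G_{21}+G_{22}L-LG_{12}L)G_{11}^{-1}$$
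has Lipschitz constant bounded away from one on a ball of fixed small radius about $0$, provided that $\eta_0$ is small. It moves $0$ by $O(\rho)$, so it has a fixed point $L=O(\rho)$.

The similarity transformation by $\begin{bmatrix}I&0\\L&I\end{bmatrix}$ makes $G$ block upper triangular, with diagonal blocks $G_{11}+G_{12}L$ and $G_{22}-LG_{12}$. The eigenvalues of the first block have modulus at least $1/\|\Theta_0\|-O(\eta)$. Those of the second have modulus at most $1/\gamma(X)+O(\eta)$. Step 4 therefore selects $P=\begin{bmatrix}I\\L\end{bmatrix}$.

Finally, $\Pi_{A^sZ_m}W'=A^sZ_mGP$ has its columns in $\operatorname{range}(A^sZ')$. Hence $\Pi_{[A^sZ']^\perp}W'=\Pi_{[A^sZ_m]^\perp}W'$, which proves (4.2). ∎

### 4.2. Effect of a sequence of linear systems

THEOREM 4.2. *Assume (2.1), (2.2), and (4.1). There are $c,C>0$ such that the following holds whenever the initial state satisfies $d_0+\chi_0+\varepsilon\le c$. Here $d_N$ and $\chi_N$ denote the values after $N$ systems.*

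(a) *Suppose that $\|A^s-A^{s-1}\|\le\delta\le\varepsilon$ and that $\rho\le\delta$ at the end of every solve. Then*
$$d_N+\chi_N\le C(\chi_0+\varepsilon+N\varepsilon\delta)\qquad\text{for }1\le N\le\frac c{\varepsilon\delta}.$$

(b) *Suppose that $A$ is symmetric. Then, with no assumption on $\rho$ or on $A^s-A^{s-1}$,*
$$d_N^2+\chi_N\le C(d_0^2+\chi_0+N\varepsilon^2)\qquad\text{for }N\le\frac c{\varepsilon^2}.$$

*In both cases all cycles of the first $N$ systems are well defined.*

*Proof.* Part I proves (a), and Parts II and III prove (b). We use the notation of Lemma 4.1, with primes for values after a cycle.

*Part I: Converged harmonic Ritz subspaces.* A cycle changes $W$ and $Z$ by $O(\rho)$, so $\rho'=O(\rho)$ and $\eta'=O(\eta)$. We have $Z'-W'=Z-W+(\widehat Z-V)L$ and $\|x\|\le\|Wx\|$. Therefore
$$\|(Z'-W')x\|\le\big(\chi+O(\varepsilon\rho)\big)\|Wx\|.$$
Since $V^TU=0$, we also have
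$$\|W'x\|\ge\|\Pi_UW'x\|=\|\Pi_UWx\|\ge\sqrt{1-\rho^2}\,\|Wx\|.$$
It follows that
$$\chi'\le\big(1+O(\rho^2)\big)\chi+O(\varepsilon\rho). \tag{4.3}$$

By (2.3) a solve has at most $q$ cycles. Hence there is $\eta_1>0$ such that Lemma 4.1 applies to all cycles of a solve entered with $\eta\le\eta_1$. The estimates $\eta'=O(\eta)$ and (4.3) then hold for the whole solve, with $\rho$ evaluated at its entry.

Consider the normalized state at the end of such a solve, and put $\Theta=W^\dagger A^sZ=\Theta_0+O(\eta)$. From $\rho\le\delta\le\varepsilon$ we obtain $AW=W\Theta+O(\chi+\varepsilon)$. Multiplication by $X_\perp^T$ gives
$$A_{22}K-K\Theta=O(\chi+\varepsilon).$$
The left-hand side has norm at least $(\gamma(X)-\|\Theta\|)\|K\|$. For small $\eta_1$ we conclude that
$$d=O(\chi+\varepsilon)\quad\text{at the end of the solve.} \tag{4.4}$$

By (4.3) the first solve ends with $\chi_1=O(\chi_0+\varepsilon)$. Every later solve is entered with $\rho=O(\delta)$, so
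$$\chi_s\le\chi_{s-1}+O(\delta^2+\varepsilon\delta)=\chi_{s-1}+O(\varepsilon\delta).$$
Together with (4.4), this proves the bound in (a) as long as each solve is entered with $\eta\le\eta_1$. The constant $C$ does not depend on $c$. If $(2C+1)c\le\eta_1$, the bound itself guarantees this condition for the next solve, and (a) follows by induction.

*Part II: An almost monotone quantity.* Now let $A$ be symmetric. We choose the bases $X$ and $X_\perp$ so that $\Theta_0=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ and $A_{22}=\operatorname{diag}(\lambda_{k+1},\dots,\lambda_n)$. Define
$$\Phi(W,Z)=\log|\det(Z^TAW)|-\tfrac12\log\det(Z^TA^2Z)-\tfrac12\log\det(Z^TAZ),$$
where $A^2$ denotes the square of $A$. This function is smooth near $(X,X)$ and depends only on the state. For $W=X+X_\perp K$, expansion of the determinants gives
$$\Phi(W,W)=\Phi(X,X)-Q(K)+O(\|K\|^4), \tag{4.5}$$
with
$$Q(K)=\frac12\sum_{i=1}^{n-k}\sum_{j=1}^k\frac{\lambda_{k+i}}{\lambda_j}\Big(\frac{\lambda_{k+i}}{\lambda_j}-1\Big)K_{ij}^2.$$
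The form $Q$ is positive definite by (2.2).

Put $\Delta=VL$, so that $\|\Delta\|=\|L\|=O(\eta)$. We claim that there is $c_1>0$ such that, for small $\eta$,
$$\Phi(W',Z')-\Phi(W,Z)\ge c_1\|\Delta\|^2-O(\varepsilon\|\Delta\|). \tag{4.6}$$
Let $W_t=W+t\Delta$, $Z_t=Z+t\Delta$, and $\phi(t)=\Phi(W_t,Z_t)$. We have $W'=W_1$ and $Z'=Z_1+O(\varepsilon\|\Delta\|)$. It is therefore enough to prove the same lower bound for $\phi(1)-\phi(0)$.

For $0\le t\le1$ the pair $(W_t,Z_t)$ is within $O(\eta)$ of $(X,X)$, and $X^T\Delta=O(\eta\|\Delta\|)$. By (4.5),
$$\ddot\phi(t)=-2Q(X_\perp^T\Delta)+O(\eta\|\Delta\|^2)\le-4c_1\|\Delta\|^2 \tag{4.7}$$
for a suitable $c_1>0$ and small $\eta$. Differentiating the three determinants gives
$$\begin{aligned}\dot\phi(t)={}&\operatorname{tr}\Big[(A\Delta)^T\,\Pi_{[AZ_t]^\perp}W_t\,(Z_t^TAW_t)^{-1}\Big]\\&+\operatorname{tr}\Big[\big((Z_t^TAW_t)^{-1}-(Z_t^TAZ_t)^{-1}\big)Z_t^TA\Delta\Big].\end{aligned}$$

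We evaluate this at $t=1$. We have $A\Delta=A^s\widehat ZL+O(\varepsilon\|\Delta\|)$ and $\Pi_{[AZ_1]^\perp}=\Pi_{[A^sZ']^\perp}+O(\varepsilon)$. By (4.2), the first trace is $O(\varepsilon\|\Delta\|)$. The relation $(A^sZ)^TV=0$ and the symmetry of $A$ give
$$Z^TA\Delta=O(\varepsilon\|\Delta\|). \tag{4.8}$$
Hence $Z_1^TA\Delta=O(\varepsilon\|\Delta\|+\|\Delta\|^2)$. The difference of inverses in the second trace is $O(\eta)$. Thus
$$\dot\phi(1)=O(\varepsilon\|\Delta\|+\eta\|\Delta\|^2).$$
Taylor's formula at $t=1$ reads $\phi(1)-\phi(0)=\dot\phi(1)-\frac12\ddot\phi(\tau)$ for some $\tau\in(0,1)$. With (4.7) this proves (4.6).

*Part III: Control of the inconsistency.* Define
$$\widehat\chi=\max_{x\ne0}\frac{\|(Z-W)x\|}{\|A^{1/2}Zx\|}.$$
This quantity depends only on the state, and it lies between two positive multiples of $\chi$ when $\chi\le1/2$. Using (4.8), we find
$$Z'-W'=Z-W+O(\varepsilon\|\Delta\|),\qquad Z'^TAZ'=Z^TAZ+\Delta^TA\Delta+O(\varepsilon\|\Delta\|).$$
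Since $\Delta^TA\Delta$ is positive semidefinite and $Z^TAZ=\Theta_0+O(\eta)$, we obtain
$$\widehat\chi'\le\widehat\chi+O(\varepsilon\|\Delta\|). \tag{4.9}$$

Consider
$$\mathcal E=\Phi(X,X)-\Phi(W,Z)+C_1\widehat\chi.$$
We have $\Phi(W,Z)=\Phi(W,W)+O(\chi)$. By (4.5) we can therefore fix $C_1$ so large that $\mathcal E$ lies between two positive multiples of $d^2+\chi$ whenever $d+\chi$ is small. From (4.6) and (4.9),
$$\mathcal E'\le\mathcal E-c_1\|\Delta\|^2+O(\varepsilon\|\Delta\|)\le\mathcal E+O(\varepsilon^2).$$
Summing over at most $qN$ cycles proves the bound in (b), at the end of every cycle, as long as $\eta$ stays below a fixed threshold. This bound gives $\eta=O(\sqrt c)$, so the induction closes for small $c$. ∎

#### 4.2.1. Sharpness of the bounds

We say that a run *loses* the subspace when it ends a solve with $d\ge1/2$.

COROLLARY 4.3. *Assume (2.1) and (2.2), start from the state $(X,X)$, and let $0<\delta\le\varepsilon$ be sufficiently small.*

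(a) *Among all runs satisfying (4.1) and the assumptions of Theorem 4.2*(a), *the least number of systems after which the subspace can be lost lies between two positive multiples of $1/(\varepsilon\delta)$.*

(b) *If $A$ is symmetric, this number, taken among all runs satisfying (4.1), lies between two positive multiples of $1/\varepsilon^2$.*

*Proof.* The lower bounds follow from Theorem 4.2 with $d_0=\chi_0=0$. For the upper bounds, fix a subspace $\mathcal Y$ containing a nonzero vector orthogonal to $\operatorname{range}(X)$, and a unit vector $b$ outside both subspaces. The loops of Theorem 3.4 satisfy (4.1), have $\rho=0$ after every solve, and end with $d=1$. For (b) we take $\delta=\varepsilon$. ∎

#### 4.2.2. Refreshing the state

The inconsistency can be removed between two solves. We orthonormalize $W=[w_1,\dots,w_k]$ and replace $Z$ with $[\mathcal M(w_1),\dots,\mathcal M(w_k)]$, where $\mathcal M$ is any preconditioner satisfying (4.1). We call this a *refresh*. It uses $k$ applications of the preconditioner.

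COROLLARY 4.4. *There is $c'>0$ with the following property. Let $\varepsilon\le c'$, and consider a run from $(X,X)$ that is refreshed after every $N$ systems, where $1\le N\le c'/(\varepsilon\delta)$. If the run satisfies (4.1) and the assumptions of Theorem 4.2*(a), *then $d=O(\varepsilon+N\varepsilon\delta)$ after every solve, however long the sequence.*

*Proof.* A refresh leaves $d$ unchanged and gives $\chi\le\sqrt k\,\varepsilon$. Apply Theorem 4.2(a) to each block of $N$ systems. The block ends with $d=O(\varepsilon+N\varepsilon\delta)=O(c')$. For small $c'$ the refreshed state therefore satisfies the initial condition of the theorem again. ∎

Under these assumptions, a period of order $1/\delta$ maintains the accuracy $O(\varepsilon)$. The order $1/(\varepsilon\delta)$ of the longest safe period cannot be increased, because the loops of Theorem 3.4 would then lose the subspace before the first refresh.

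## 5. Conclusion and perspectives

We have followed the subspace recycled by FGCRO-DR along sequences of systems near a matrix satisfying (2.1) and (2.2). Theorem 3.4 shows that arbitrarily small and slow changes can move this subspace to any target not containing the reference right-hand side, while all retained harmonic Ritz residuals remain zero. By Corollary 3.5 the whole benefit of deflation can be lost in this way. The worst-case lifetime has order $1/(\varepsilon\delta)$ when the harmonic Ritz subspaces are converged after each solve. For symmetric $A$ it has order $1/\varepsilon^2$ when only the amplitude is restricted.

Several questions remain. Our constants depend on the reference problem, and we have not determined their dependence on its conditioning. The right-hand sides of our loops, although arbitrarily close to a given vector, are designed together with the matrices, so the results do not describe the typical speed of the drift. They also do not cover variants of FGCRO-DR based on other projected eigenvalue problems. Finally, it would be interesting to know whether the same loss can occur for a fixed matrix with inner GMRES as the preconditioner, which is the setting of the recycling experiments in [3].
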